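# Existence of Tight and Compact Unit Commitment Formulations Is Undecidable for Pattern-Dependent Capabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A formulation of a generating unit is tight and compact when a fixed list of inequalities, repeated over time, describes the convex hull of its schedules. Gentile, Morales-España and Ramos found such a formulation for a unit whose output limit is reduced at start-up and shut-down. We let the limit be an arbitrary periodic function of a bounded window of on/off statuses, and we allow periodic must-run periods. For this class it is undecidable whether a tight and compact formulation exists in the commitment, start-up, shut-down and output variables. In a family of units that differ in one numerical parameter, no algorithm separates those whose hull over $T$ periods has $O(T)$ facets from those with $2^{\Omega(T)}$ facets. For models that carry bounded continuous state variables between periods, it is also undecidable whether a polynomial-size linear extended formulation exists in any variables.

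*Keywords:* Unit Commitment (UC), Mixed-Integer Programming (MIP), Convex hull description, Extended formulation, Undecidability.

## 1. Introduction

MIP models of the Unit Commitment (UC) problem contain one block of constraints for each generating unit. The most useful blocks are tight, in that their relaxation is the convex hull of the unit's schedules, and compact, in that they repeat a short list of inequalities in each period. Rajan and Takriti [21] found such a block for minimum up and down times. Gentile et al. [8] extended it to generation limits with start-up and shut-down capabilities. Further results appear in [20] and in the overview [5]. For ramping there are partial descriptions in the original variables [4, 18] and larger extended formulations [10]. Compactness can also fail: with commitment variables alone, the minimum up/down polytope has exponentially many facets [12].

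Each of these results has its own proof, and the authors of [8] present theirs as a step towards richer operating rules. The general question behind this work is which rules admit a tight and compact formulation, and how to recognize them.

Our main result is that no algorithm recognizes them. We keep the variables of [8], where the output limit in period $t$ depends on the statuses in periods $t-1$, $t$ and $t+1$. We let it depend on a longer fixed window and on the time of day, and we allow must-run periods. For every recursively enumerable set $H$ we construct units indexed by an integer $N$, which enters the output limit of a single period. If $N\in H$, the hull has a tight and compact description. If $N\notin H$, it has exponentially many facets (Theorem 7). This holds for any prescribed minimum up and down times. It also survives the addition of auxiliary variables that record on/off patterns of a length fixed in advance.

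These units have finitely many states, so dynamic programming gives them a linear-size extended formulation with enough auxiliary variables [15]. Our second result shows that this way out closes once continuous states are present. The proof in [8] rests on a lemma stating that a new continuous variable with one lower and one upper bound preserves integrality. Units with minimum up time one need two upper bounds and are treated separately there. We show that if a time-invariant model is built by that lemma alone, except for one variable with two upper bounds, then it is undecidable whether it is ideal for all horizons. It is also undecidable whether its hull has any polynomial-size linear extended formulation (Theorem 10).

We know of no earlier undecidability result on the existence of compact hull descriptions. For a single given system, recognizing integrality is coNP-hard [19] but decidable, and idealness proofs for formulations of fixed size have been automated [7]. Margot's projected faces property characterizes when hulls can always be glued along shared variables [3]. Undecidability is known for polyhedral invariants of linear systems [17] and for stability of linear model predictive control [13]. Those results concern dynamics on infinite state spaces, whereas the units of Theorem 7 are finite automata. Here the computation takes place in the coefficients of the facets.

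We borrow several tools. They are the simulation of machines by piecewise linear dynamics [11], the ordered distributions behind the Lovász extension [14], Jeroslow's midpoint argument for counting inequalities [9], and deformed products [1].

Section 2 fixes the notation. Section 3 defines the class of units and the construction. Section 4 proves the first result and Section 5 the second. Section 6 discusses their scope.

## 2. Notation

Periods are indexed by $t=1,\dots,T$. They are grouped into days of $m$ periods, indexed by $s=0,\dots,n$, so that $T=(n+1)m$. We write $a^+=\max\{a,0\}$.

### 2.1. Unit's Technical Parameters

- $TU$, $TD$: minimum up and down times.
- $\mathcal R$: set of must-run periods, invariant under a shift by $m$.
- $k$: memory of the output limit.
- $\kappa_t:\{0,1\}^{k+2}\to\mathbb Q_+$: capability table of period $t$, with $\kappa_{t+m}=\kappa_t$. It vanishes when the unit is off in period $t$.

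### 2.2. Decision Variables

- $u_t$, $v_t$, $w_t$: binary commitment, start-up and shut-down variables.
- $p_t$: output above the minimum level.

The unit starts cold, so variables with index $t\le 0$ are zero. We put $u_{T+1}=u_T$.

## 3. Modeling the Unit's Operation

### 3.1. Pattern-dependent capabilities

The schedules of the unit satisfy, for $t=1,\dots,T$,

$$u_t-u_{t-1}=v_t-w_t,\qquad \sum_{i=t-TU+1}^{t}v_i\le u_t,\qquad \sum_{i=t-TD+1}^{t}w_i\le 1-u_t, \tag{1}$$

$$u_t=1\quad\text{if } t\in\mathcal R, \tag{2}$$

$$0\le p_t\le \kappa_t(u_{t-k},\dots,u_{t+1}). \tag{3}$$

**Definition 1.** $C_n$ is the convex hull of the points $(u,v,w,p)$ that satisfy (1)–(3) on days $0,\dots,n$ with $u,v,w$ binary.

Apart from the initial condition, the model of [8] has $m=k=1$ and $\mathcal R=\emptyset$. Its table gives an online unit the maximum output, lowered to the start-up capability if $u_{t-1}=0$ and to the shut-down capability if $u_{t+1}=0$, minus the minimum output.

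### 3.2. A counter machine as a linear system

Consider a machine with $q$ nonnegative integer counters, finitely many states and a set $E$ of transitions. No transition leaves the halting state. Every other state is of one of two kinds:

- It has one outgoing transition, which increments a counter or does nothing.
- It tests a counter and has two outgoing transitions. The *zero branch* is taken if the counter is zero and changes nothing. The other branch decrements the counter.

Let $\Delta_e\in\{-1,0,1\}^q$ be the effect of transition $e$, and let $Z_j$ be the set of zero branches of counter $j$. On input $N$ the counters start at $(N,0,\dots,0)$. We may assume that the first transition $e_1$ is the only one leaving the initial state and does nothing. Every recursively enumerable set is the set of inputs on which some such machine halts [16].

We encode a step by a vector $c=(\xi,\nu)\in\mathbb R_+^E\times\mathbb R_+^q$. Consecutive vectors $c$ and $c'=(\xi',\nu')$ must satisfy

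$$\sum_{e\text{ leaves }a}\xi'_e=\frac1{12}\sum_{e\text{ enters }a}\xi_e\quad\text{for every state }a, \tag{4}$$

$$\nu'=\frac1{12}\Big(\nu+\sum_e\xi_e\Delta_e\Big), \tag{5}$$

$$-\nu'_j\ge0\quad\text{or}\quad-\sum_{e\in Z_j}\xi'_e\ge0\qquad\text{for every counter }j. \tag{6}$$

Write each equation as two inequalities, and collect all inequalities of (4)–(6) as the rows of $Ac+Bc'\ge0$. The entries of $A$ and $B$ lie in $[-1,1]$. The row set $J$ contains the $q$ *pairs* of rows from (6). A *selection* consists of all unpaired rows and one row from each pair. The initial vector is

$$c_1=\frac1{N+1}\big(\chi^{e_1},(N,0,\dots,0)\big),\qquad \|c_1\|_1=1,$$

where $\chi^e$ is a unit vector.

We also need a system dual to (4)–(6). Put $L=|J|+2$ and identify $J$ with $\{1,\dots,L-2\}$. For a vector $\lambda=(\lambda_{s,i})$ with $s\ge1$ and $1\le i\le L$, define

$$\lambda_s=(\lambda_{s,i})_{i\in J},\qquad g_s=\lambda_{s,L-1},\qquad \Lambda_s=\sum_{i=1}^L\lambda_{s,i},\qquad \Gamma_s=\Lambda_1+\dots+\Lambda_s,$$

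with $\Gamma_0=0$. Put $\delta_1=g_1$ and $\delta_s=\Gamma_{s-1}-g_s$ for $s\ge2$. The *exit system* is

$$c_1^\top A^\top\lambda_2+g_1\le0\qquad (s=1), \tag{7}$$

$$B^\top\lambda_s+A^\top\lambda_{s+1}\le\delta_s\mathbf 1\qquad (s\ge2), \tag{8}$$

$$\delta_{s+1}\le3\delta_s\qquad (s\ge1). \tag{9}$$

Each inequality with index $s$ can be written as

$$\ell(\lambda)\le\Gamma_{s-1}(\lambda), \tag{10}$$

where $\ell$ is a linear form in the entries of days $s$ and $s+1$, with coefficients in $[-1,2]$. For (7), $\ell$ is the left-hand side. For a row of (8), it is the left-hand side plus $g_s$. For (9), it is $(\Lambda_1-g_2-3g_1)/2$ if $s=1$, and $(\Lambda_s-g_{s+1}+3g_s)/2$ if $s\ge2$.

### 3.3. The unit associated with a machine

Fix $TU$, $TD$ and a positive integer $W$. A *slot* is a run of $TD$ periods outside $\mathcal R$, with at least $\max\{TU,W\}$ must-run periods on each side. By (1), the unit is on or off throughout a slot, so each slot carries one bit. These bits can be chosen freely.

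Each day has $L+1+2q$ slots, and all its other periods are must-run. The bits of day $s$ are called

$$x_{s,1},\dots,x_{s,L},\qquad y_s,\qquad z_{s,j},\ z'_{s,j}\quad(j=1,\dots,q).$$

Write $x_s=x_{s,L}$ and $x_{s+1,0}=x_s$. Define the disagreement indicators

$$\lambda_{s,i}=|x_{s,i}-x_{s,i-1}|,\qquad \eta_s=|y_s-y_{s-1}|\quad(s\ge1),\qquad \beta_s=|x_s-y_s|\quad(s\ge0).$$

They correspond to the edges of a ladder with an $x$-strand, a $y$-strand and one rung per day. From them we form the following *losses*.

(a) On day 0: the loss $1-\beta_0$.

(b) On day $s\ge1$: the two losses $\eta_s$ and $\Lambda_s+\beta_s$.

(c) On day $s\ge1$, for the $j$-th pair $\{i,i'\}$ of rows: the loss
$$\lambda_{s,i}(1-z_{s,j})(1-z'_{s,j})+\lambda_{s,i'}\,z_{s,j}z'_{s,j}.$$

(d) On day $s+1$, for each inequality (10) with index $s$: the loss
$$\ell(\lambda)+\Lambda_s+\Lambda_{s+1}+\beta_{s+1}.$$
The loss that comes from (9) is included twice.

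The coefficients in (d) are nonnegative, and every loss lies between $0$ and $6L+1$. Put $M=6L+2$. Each loss $f$ gets its own must-run *host period*, placed after the last slot of its day, where the capability is $M-f$. All other capabilities are zero. We call $M-p_t$ the *budget* of the loss hosted in period $t$.

The losses are periodic from day 3 on, and those of day $s$ involve only days $s-2,\dots,s$. In a must-run period $t$, the statuses $u_{t-m},u_{t-2m},u_{t-3m}$ reveal whether the current day is 0, 1, 2 or later. Hence these capabilities are given by periodic tables with memory $k=3m$, which do not use $u_{t+1}$. The input $N$ appears only in the loss that comes from (7).

The idea is as follows. A fractional point is a mixture of schedules, and the mixture that aligns the bits as much as possible minimizes all expected losses except (a). Loss (a) rewards mixtures in which the two strands start out opposite. If this opposition can always be removed within a bounded time at no extra loss, the hull is local. Otherwise it produces long facets. Removing it amounts to solving the exit system, which is possible exactly when the machine halts.

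## 4. Size of the Convex Hull Description

**Lemma 2.** *Consider vectors $c_2,c_3,\ldots\ge0$ and selections $J_2,J_3,\dots$ such that*

$$(Ac_{s-1}+Bc_s)_i\ge0\qquad\text{for all } i\in J_s. \tag{11}$$

*(i) If the machine executes at least $r$ transitions, then (11) has a solution for $s=2,\dots,r$ with $\|c_s\|_1\le s\,12^{1-s}$.*

*(ii) If it halts after $h$ transitions, then (11) has no solution for $s=2,\dots,h+1$.*

*Proof.* Let $e_s$ be the $s$-th transition of the run and $\hat\nu_s$ the vector of counters just before it. Put $\hat c_s=12^{1-s}(\chi^{e_s},\hat\nu_s)/(N+1)$. These vectors satisfy (4)–(6), and $\|\hat c_s\|_1\le12^{1-s}(N+s)/(N+1)\le s\,12^{1-s}$. This proves (i).

For (ii), suppose there is a solution. We show by induction that $c_s=\hat c_s$ for $s\le h$. If $c_{s-1}=\hat c_{s-1}$, then (5) gives the counters of $c_s$. By (4), its transition part has the correct total and is supported on the transitions that leave the current state. Only a test state leaves a choice. If the tested counter is positive, (6) excludes the zero branch. If it is zero, (5) and $c_{s+1}\ge0$ exclude the decrement. Thus $c_h=\hat c_h$, and (4) fails for the halting state between steps $h$ and $h+1$. □

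**Lemma 3.** *(i) Suppose the machine halts after $h$ transitions. For any selections $J_2,\dots,J_{h+1}$, the exit system has a finitely supported solution $\lambda\ge0$ with entries summing to one, such that $\lambda_s$ is supported on $J_s$ for $2\le s\le h+1$ and is zero for all other $s$.*

*(ii) Suppose the machine executes at least $n-1$ transitions, where $n\ge2$. There are selections $J_2,\dots,J_{n-1}$ with the following property. If $\lambda\ge0$ satisfies (7)–(9) for $s\le n-1$, if $\lambda_s$ is supported on $J_s$ for $2\le s\le n-1$, and if $\Lambda_n=0$, then $\Gamma_n=0$.*

*Proof.* (i) By Lemma 2(ii) and Farkas' lemma, there are $\lambda_2,\dots,\lambda_{h+1}\ge0$, supported on the selections, with

$$c_1^\top A^\top\lambda_2=-1,\qquad B^\top\lambda_s+A^\top\lambda_{s+1}\le0\quad(s\ge2),$$

where $\lambda_s=0$ for $s>h+1$. Put $\lambda_1=0$, $\lambda_{s,L}=0$ for all $s$, and $g_1=1$. Define recursively

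$$g_{s+1}=\Gamma_s-\min\{\Gamma_s,3\delta_s\}\ge0.$$

Then $\delta_{s+1}=\min\{\Gamma_s,3\delta_s\}>0$, so (7)–(9) hold.

It remains to show that the support is finite. For $s\ge h+2$ we have $\Gamma_s=\Gamma_{s-1}+g_s\le2\Gamma_{s-1}$, while $g_s>0$ implies $\delta_s=3\delta_{s-1}$. Since $\delta_s\le\Gamma_{s-1}$, some $s\ge h+2$ has $g_s=0$. For that $s$ we have $\delta_s=\Gamma_{s-1}=\Gamma_s$, so $g_{s+1}=0$, and all later entries vanish in the same way. The system is homogeneous, so we may normalize.

(ii) Take the vectors and selections of Lemma 2(i) with $r=n-1$. By (9), $\delta_s\le3^{s-1}g_1$ for $s\le n$. Multiply (8) by $c_s$ for $s=2,\dots,n-1$ and add (7). As $\lambda_n=0$, we obtain

$$g_1+\sum_{s=2}^{n-1}\lambda_s^\top(Ac_{s-1}+Bc_s)\le g_1\sum_{s\ge2}s\,4^{1-s}=\tfrac79\,g_1 .$$

The sum on the left is nonnegative by (11). Hence $g_1=0$, and $\Gamma_n=\Gamma_{n-1}=\delta_n\le0$. □

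We now turn to the hull. Any $W$ consecutive periods meet at most one slot, and so do any two consecutive periods. Hence $u$, $v$, $w$, and every function of $W$ consecutive statuses, are affine functions of the slot bits. We therefore use the slot bits and the outputs of the host periods as coordinates. In these coordinates $C_n$ is full-dimensional, because $M-f\ge1$. A bar denotes a fractional value of a bit or an expectation.

Given a point and a probability distribution of $(x,y)$, let $\bar f$ be the expectation of $f$ for losses of types (a), (b) and (d). For a loss of type (c), put $\sigma=\bar z_{s,j}+\bar z'_{s,j}$ and

$$\bar f=(\bar\lambda_{s,i}-\sigma)^++(\bar\lambda_{s,i'}-2+\sigma)^+. \tag{12}$$

Call the distribution *admissible* for the point if its means are $\bar x,\bar y$ and every $\bar f$ is at most its budget.

**Proposition 4.** *A point with bits in $[0,1]$ and $p\ge0$ lies in $C_n$ if and only if it has an admissible distribution.*

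*Proof.* The point lies in $C_n$ exactly when some distribution of all the bits has the given means and satisfies $p_t\le\mathbb E\kappa_t$ in each host period. Necessity is clear. For sufficiency, give each schedule the output $p_t\kappa_t/\mathbb E\kappa_t$.

It remains to eliminate the bits $z,z'$. The two terms of (c) are nonnegative, and they are at least $\lambda_{s,i}-z-z'$ and $\lambda_{s,i'}-2+z+z'$, respectively. So the expected loss is at least (12).

This bound is attained. If $\sigma\le1$, choose an event of probability $\sigma$ that contains, or is contained in, the event $\lambda_{s,i}=1$. On it set exactly one of $z,z'$ to one, in the proportion $\bar z:\bar z'$, and elsewhere set both to zero. The case $\sigma\ge1$ is symmetric. Each loss of type (c) has its own two bits, so all the bounds are attained together. □

We use two consequences of these formulas.

- Except for (a), each $\bar f$ is a nondecreasing function of the quantities $\bar\lambda_{s,i},\bar\eta_s,\bar\beta_s$ with $s\ge1$.
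- In each pair of rows on each day, at least one row is *open*, meaning that its term in (12) vanishes for every distribution. Row $i$ is open if $\sigma\ge1$, and row $i'$ is open if $\sigma\le1$.

A distribution of bits is *ordered* if it is obtained by comparing their means with a single uniform random variable. Any two bits $a,b$ satisfy $\mathbb E|a-b|\ge|\bar a-\bar b|$, with equality in the ordered distribution. For two bits, the distribution is ordered exactly when one of the outcomes $(1,0)$ and $(0,1)$ has probability zero.

**Proposition 5.** *If the machine halts, there is an integer $K$ with the following property. For every $n>K$, the polytope $C_n$ is described by the inequalities of $C_{K+1}$ and by one fixed finite list of inequalities on three consecutive days, written for each of the days $K+2,\dots,n$.*

*Proof.* Let the machine halt after $h$ transitions. Fix one solution from Lemma 3(i) for each of the finitely many sequences of selections. Choose $K\ge h+2$ so that all these solutions are supported on days $1,\dots,K-1$.

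**Claim 1.** Every point of $C_{K+1}$ has an admissible distribution in which the pair $(x_K,y_K)$ is ordered.

*Proof of Claim 1.* The admissible distributions form a nonempty compact set. Take one that minimizes $\bar\beta_K$, and suppose the pair is not ordered. Then two schedules $\omega,\omega'$, each of probability at least some $\varepsilon>0$, have $(x_K,y_K)=(1,0)$ and $(0,1)$, respectively.

Let $G$ be the ladder formed by the two strands from $x_0$ and $y_0$ onwards and the rungs of days $1,\dots,K+1$. Let $V^+$ be the set of vertices where $\omega=1$ and $\omega'=0$, and let $V^-$ be the set where $\omega=0$ and $\omega'=1$. Thus $x_K\in V^+$ and $y_K\in V^-$.

To *swap on* $S\subseteq V^+$ is to exchange the values of $\omega$ and $\omega'$ on $S$, for a mass $\varepsilon$ of each. This preserves all means. It changes the expected disagreement only on edges with exactly one end in $S$. The change is $+2\varepsilon$ if the other end is in $V^+$, it is $-2\varepsilon$ if the other end is in $V^-$, and it is zero otherwise. Swaps on subsets of $V^-$ behave symmetrically.

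Suppose that the component of $x_K$ in $G[V^+]$ contains neither $x_0$ nor $y_0$, and swap on this component. Then no disagreement increases, $\bar\beta_0$ is unchanged and $\bar\beta_K$ decreases. This contradicts minimality. The same argument applies to the component of $y_K$ in $G[V^-]$.

Hence there are simple paths from $x_K$ in $V^+$ and from $y_K$ in $V^-$ to the set $\{x_0,y_0\}$. Suppose they pass through $x_s$ and $y_s$, respectively, with $s\ge1$. These two vertices separate the earlier part of $G$ from the later part, and neither path can use the other's vertex. So the paths continue along their own strands to $x_{s-1}$ and $y_{s-1}$. By induction, the $x$-strand up to $x_K$ lies in $V^+$ and the $y$-strand up to $y_K$ lies in $V^-$.

Choose selections $J_2,\dots,J_{h+1}$ whose paired rows are open, and let $\alpha$ be the corresponding solution of the exit system. For $1\le s\le K-1$, let $S_{s,i}$ consist of the $x$-strand from $x_{s,i}$ to $x_K$, together with all vertices of $V^+$ in day $K+1$. Swap on $S_{s,i}$ with probability $\alpha_{s,i}$. The effects are these:

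- on days $1\le s\le K$, the quantity $\bar\lambda_{s,i}$ increases by $2\varepsilon\alpha_{s,i}$ and $\bar\beta_s$ decreases by $2\varepsilon\Gamma_s(\alpha)$;
- $\bar\beta_0$ and $\bar\eta_1,\dots,\bar\eta_K$ are unchanged;
- no disagreement of day $K+1$ increases.

We check that no $\bar f$ increases. Loss (a) is unchanged. The losses (b) do not increase, since $\Lambda_s(\alpha)\le\Gamma_s(\alpha)$. The values (12) do not increase, since $\alpha$ uses only open rows from the pairs. A loss (d) with index $s\le K-1$ changes by

$$2\varepsilon\big(\ell+\Lambda_s+\Lambda_{s+1}-\Gamma_{s+1}\big)(\alpha)=2\varepsilon\big(\ell-\Gamma_{s-1}\big)(\alpha),$$

which is at most zero by (10). A loss (d) with index $K$ does not increase, because $\alpha$ vanishes on day $K$.

The new distribution is therefore admissible, and $\bar\beta_K$ has decreased by $2\varepsilon$. This is a contradiction. **End of Claim 1.**

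For a loss $f$ of day $s\ge K+2$, let $\hat f$ be obtained from $\bar f$ by replacing each expected disagreement by the absolute difference of the two means.

**Claim 2.** A point with bits in $[0,1]$ and $p\ge0$ lies in $C_n$ if and only if its restriction to days $0,\dots,K+1$ lies in $C_{K+1}$, and $\hat f$ is at most the budget for every loss of days $K+2,\dots,n$.

*Proof of Claim 2.* Necessity follows from Proposition 4 and $\hat f\le\bar f$.

For sufficiency, take the distribution of Claim 1 and keep its marginal on days $0,\dots,K$. Take also the ordered distribution of $x_K$, $y_K$ and all later strand bits. The two agree on $(x_K,y_K)$, so we can join them conditionally on this pair. Disagreements up to day $K$ are unchanged, and all later ones take their smallest possible values. Thus the budgets up to day $K+1$ are still respected. The losses of later days involve only disagreements of days after $K$, so $\bar f=\hat f$ for them. The joined distribution is admissible. **End of Claim 2.**

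Each $\hat f$ is a convex piecewise linear function of the bits of three consecutive days, and the same functions occur on each day. The bounds and the budget conditions therefore expand to a fixed finite list of linear inequalities. □

**Proposition 6.** *If $n\ge2$ and the machine executes at least $n-1$ transitions, then $C_n$ has at least $2^{n-1}$ facets. One of them has nonzero coefficients on each of the days $2,\dots,n$.*

*Proof.* Take the selections of Lemma 3(ii). For each $\tau\in\{1,2\}^{n-1}$ we define a point $P^\tau$. All bits $\bar x,\bar y$ equal $1/2$. On days $2,\dots,n-1$, set $\bar z=\bar z'=1$ if row $i$ of the pair is selected, and $\bar z=\bar z'=0$ if row $i'$ is selected. On the other days set $\bar z=\bar z'=0$. The budgets are as follows.

- The budget is $0$ for (a), for all $\eta_s$, for all losses (c), and for $\Lambda_n+\beta_n$.
- It is $1$ for the losses from (7) and (8), and for copy number $\tau_s$ of the loss from (9) with index $s$.
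- It is $M$ for all other losses.

**Claim 1.** $P^\tau\notin C_n$.

*Proof of Claim 1.* Suppose there is an admissible distribution. Then $\bar\beta_0=1$ and all $\bar\eta_s$ vanish, so the triangle inequality gives $\bar\beta_s\ge1-\Gamma_s(\bar\lambda)$. Substituting this in a loss (d) with budget $1$ yields $\ell(\bar\lambda)\le\Gamma_{s-1}(\bar\lambda)$. Hence $\bar\lambda$ satisfies (7)–(9) for $s\le n-1$.

By (12), $\bar\lambda_s$ is supported on $J_s$ for $2\le s\le n-1$. Also $\Lambda_n(\bar\lambda)=\bar\beta_n=0$. Lemma 3(ii) now gives $\Gamma_n(\bar\lambda)=0$, so $\bar\beta_n\ge1$. This is a contradiction. **End of Claim 1.**

**Claim 2.** For any $s\in\{1,\dots,n-1\}$, the point $P^\tau$ enters $C_n$ when both copies of the loss from (9) with index $s$ are given budgets between $3/2$ and $M$.

*Proof of Claim 2.* Use two complementary schedules, each with probability $1/2$. In both, $y$ is constant, the $x$-strand is opposite to $y$ before $x_{s,L}$, and it equals $y$ from $x_{s,L}$ on. Then $\bar\lambda$ is the unit vector at $(s,L)$, and $\bar\beta_r=1-\Gamma_r(\bar\lambda)$ for all $r$.

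All losses with budget zero vanish. A loss (d) with index $r$ has expectation $1+\ell(\bar\lambda)-\Gamma_{r-1}(\bar\lambda)$. Here $\delta_r=0$ for $r\le s$ and $\delta_r=1$ for $r>s$. So $\bar\lambda$ violates only inequality (9) with index $s$, and the corresponding loss equals $3/2$. **End of Claim 2.**

If $\tau\ne\tau'$ differ in position $s$, the midpoint of $P^\tau$ and $P^{\tau'}$ gives both copies with index $s$ the budget $(M+1)/2\ge3/2$. Its other budgets are at least those used in Claim 2, so the midpoint lies in $C_n$. No valid inequality can therefore cut off two of the $2^{n-1}$ points $P^\tau$, and each of them violates some facet.

Finally, by Claim 2, a facet violated by $P^\tau$ has a nonzero coefficient on the output that hosts copy $\tau_s$, for every $s$. These outputs lie on days $2,\dots,n$. □

**Theorem 7.** *Let $H\subseteq\mathbb N$ be recursively enumerable, and let $TU,TD,W$ be positive integers. There are a day length $m$, a must-run set $\mathcal R$ and capability tables of memory $3m$, computable from $N\in\mathbb N$, such that $N$ affects the output limit of only one period and the following holds.*

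*(i) If $N\in H$, then for all large $n$ the hull $C_n$ is described by a fixed system on the first days and a fixed list of inequalities repeated on each later day. In particular it has $O(T)$ facets.*

*(ii) If $N\notin H$, then $C_n$ has at least $2^{n-1}=2^{\Omega(T)}$ facets for every $n\ge2$.*

*The number of facets does not change if $v$ and $w$ are dropped, or if variables that are functions of at most $W$ consecutive commitment variables are added.*

*Proof.* Apply Section 3.3 to a machine that halts exactly on $H$, and use Propositions 5 and 6. The changes of variables in the last sentence give affinely isomorphic polytopes. □

**Corollary 8.** *For units of the form (1)–(3), it is undecidable whether the hull has a tight and compact description, whether it has $O(T)$ facets, and whether it has polynomially many facets. This remains true with $m$, $k$, $\mathcal R$, $TU$ and $TD$ suitably fixed. Moreover, the number $K$ of Proposition 5 has no computable upper bound in terms of the unit's data.*

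*Proof.* Take $H$ nonrecursive in Theorem 7. For the last statement, suppose the machine halts after $h$ transitions. Either $h<K$, or Proposition 5 applies to $C_{h+1}$, whose facets then span at most $K+2$ days. In the second case Proposition 6 gives $h\le K+2$. A computable bound on $K$ would thus decide $H$. □

## 5. Formulations with Arbitrary Auxiliary Variables

In this section the horizon $T$ is any positive integer, and symbols other than $u,v,w$ are defined afresh. A formulation is *ideal* if its binary variables are integral at every vertex of its relaxation. The *extension complexity* of a polytope is the least number of inequalities in a linear description that may use any auxiliary variables. It does not increase on passing to a face or a projection.

We use two published results.

- A pair of matrices is *mortal* if some finite product of them is zero. Mortality is undecidable for pairs of $48\times48$ integer matrices [2].
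- For every $L$ there is a graph on $L$ vertices whose stable set polytope has extension complexity $2^{\Omega(\sqrt L)}$ [6].

The next lemma is a form of [8, Lemma 4] that also lists the vertices.

**Lemma 9.** *Let $P$ be a polytope, and let $a\le b$ be affine functions on $P$. The vertices of $\{(x,y):x\in P,\ a(x)\le y\le b(x)\}$ are the points $(x,a(x))$ and $(x,b(x))$ with $x$ a vertex of $P$.*

*Proof.* The set is the convex hull of the graphs of $a$ and $b$ over $P$, and hence of the listed points. The segment over a vertex of $P$ is a face, so its endpoints are vertices. □

**Theorem 10.** *From square integer matrices $R_0,R_1$ of the same order one can compute a formulation $F_T$. Its constraints are the same in every period, apart from boundary constraints, and its variables are bounded independently of $T$. It consists of (1) with $TU=TD=1$, continuous variables added one at a time as in Lemma 9, and one last variable with one lower and two upper bounds. It has the following properties.*

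*(i) If the pair is not mortal, $F_T$ is ideal for every $T$.*

*(ii) If the pair is mortal, then for all large $T$ the convex hull of the mixed-integer solutions of $F_T$ has extension complexity $2^{\Omega(T^{1/6})}$.*

*Consequently, for such formulations it is undecidable whether they are ideal for all horizons, and whether their hulls have linear extended formulations of polynomial size.*

*Proof.* We build two polytopes $\Phi$ and $\Psi$ in disjoint sets of variables, and join them through the last variable.

*The polytope $\Phi$.* Obtain $S_i$ from the Kronecker product $R_i\otimes R_i$ by appending a zero column, and then a row that makes every column sum zero. Let $d$ be the order of $S_i$. Let $z_0$ be the vectorized identity matrix with a zero appended. Then

$$z_0^\top S_{i_T}\cdots S_{i_1}z_0=\|R_{i_T}\cdots R_{i_1}\|_F^2, \tag{13}$$

where the norm is the Frobenius norm. This is a nonnegative integer.

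Put $\theta=1/(8d)$. Choose a rational $\rho\in(0,\theta]$ with $\rho\|S_i\|_\infty\le\theta$ for $i=0,1$, where $\|\cdot\|_\infty$ is the largest absolute row sum. With $e_0=0$, define $\Phi$ by the following constraints for $t=1,\dots,T$:

$$0\le\sigma_t\le1,\qquad \rho S_0z_{t-1}\le y_t\le\mathbf 1+\rho S_1z_{t-1},$$

$$z_t=y_t-\sigma_t\mathbf 1,\qquad e_t=\theta e_{t-1}+\mathbf 1^\top z_t .$$

By induction, $\|z_t\|_\infty\le2$ and $|e_t|\le3d$, and each lower bound lies below the matching upper bound. So Lemma 9 applies to every variable. Put $\gamma=e_T+z_0^\top z_T/(16d)$.

**Claim 1.** If the pair is not mortal, then $|\gamma|\ge\rho^T/(16d)$ at every vertex of $\Phi$. If it is mortal, then for all large $T$ some vertex has $\gamma=0$.

*Proof of Claim 1.* By Lemma 9, the vertices correspond to the choices of $\sigma_t\in\{0,1\}$ and of bits $\pi_{t,j}$, where $\pi_{t,j}=1$ means that $y_{t,j}$ is at its upper bound. At a vertex,

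$$z_{t,j}=\pi_{t,j}-\sigma_t+\rho\,(S_{\pi_{t,j}}z_{t-1})_j .$$

Call period $t$ *consistent* if $\pi_{t,j}=\sigma_t$ for all $j$. In that case $z_t=\rho S_{\sigma_t}z_{t-1}$ and $\mathbf 1^\top z_t=0$. If all periods are consistent, $\gamma$ equals $\rho^T/(16d)$ times the integer (13) for the word $\sigma$. This settles the mortal case, since a zero product stays zero when extended.

Otherwise let $t$ be the last inconsistent period. The nonzero numbers $\pi_{t,j}-\sigma_t$ all have the same sign, so $|\mathbf 1^\top z_t|\ge1-2d\theta=3/4$. Hence $|e_t|\ge3/4-3d\theta=3/8$. Since $e_T=\theta^{T-t}e_t$ and $\|z_T\|_\infty\le2\theta^{T-t}$, we get

$$|\gamma|\ge\theta^{T-t}\left(\tfrac38-\tfrac18\right)\ge\frac{\rho^T}{16d}.$$

**End of Claim 1.**

*The polytope $\Psi$.* Start from the relaxation of (1) with $TU=TD=1$, which is integral [21]. Add the variables

$$0\le a_t\le u_t,\qquad 0\le b_{t,i}\le u_t\quad(i=-1,0,1).$$

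Put $h_T=k_T=0$. For $t=T,\dots,1$, add

$$h_{t-1}=\frac{h_t+a_t}2,\qquad \frac{k_t}2\le k'_t\le k_t,\qquad k_{t-1}=\frac12\Big(k'_t+\sum_i2^{-i}b_{t,i}\Big).$$

Finally add $r_0=(h_0-k_0)/(64d)$ and $r_t=\rho r_{t-1}$.

We have $0\le h_t\le1$ and $0\le k_t\le7/2$. By Lemma 9, $u,v,w$ are binary at all vertices of $\Psi$. Also $|r_T|<\rho^T/(16d)$ throughout $\Psi$.

The formulation $F_T$ consists of $\Phi\times\Psi$ and a last variable $\zeta$ with

$$0\le\zeta,\qquad \zeta\le4d+(\gamma+r_T),\qquad \zeta\le4d-(\gamma+r_T). \tag{14}$$

Both upper bounds are nonnegative on $\Phi\times\Psi$.

**Claim 2.** Statement (i) holds.

*Proof of Claim 2.* The hyperplane $\gamma+r_T=0$ cuts $\Phi\times\Psi$ into two parts, and on each part only one upper bound in (14) matters. By Lemma 9, every vertex of $F_T$ lies over a vertex of $\Phi\times\Psi$, or over a point where an edge of $\Phi\times\Psi$ meets the hyperplane.

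An edge of the product is constant in one of the factors. If it is constant in $\Phi$, then $|\gamma|>|r_T|$ along it by Claim 1, so it misses the hyperplane. Hence the $\Psi$-part of every vertex of $F_T$ is a vertex of $\Psi$. **End of Claim 2.**

**Claim 3.** If $\Phi$ has a vertex with $\gamma=0$, and $T\ge L^3$ with $L\ge2$, then the stable set polytope of every graph on $L$ vertices is a projection of a face of the hull.

*Proof of Claim 3.* We define the face by turning valid inequalities into equations. Fix the $\Phi$-variables at that vertex and require $\zeta=4d$. This forces $r_T=0$, that is, $h_0=k_0$. Require $k'_t=k_t/2$ and $b_{t,i}=0$ for $t\le L$, and $k'_t=k_t$ for $t>L$. Then $h_0=k_0$ reads

$$\sum_t2^{-t}a_t=\sum_{t>L}\sum_i2^{-(t+L+i)}b_{t,i}. \tag{15}$$

Put $D=\binom L2+1$. For $j=1,\dots,D$, let block $j$ consist of the periods $jL+1,\dots,jL+L$. These blocks fit in the horizon. Choose adjacent transpositions $\psi_1,\dots,\psi_{D-1}$ that together reverse a list of $L$ items. Every two items are then adjacent at some stage.

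Require $a_t=u_t$ in blocks $2,\dots,D$. For $t=jL+l$ with $1\le j<D$ and $1\le l\le L$, require $b_{t,i}=u_t$ for $i=\psi_j(l)-l$. Set all other $a_t$ and $b_{t,i}$ to zero.

For binary $u$, each side of (15) is now a binary expansion that uses each position of blocks $2,\dots,D$ once. So (15) holds exactly when, for every $j<D$, the statuses in block $j+1$ are those of block $j$ permuted by $\psi_j$.

Identify the positions of block 1 with the vertices of the graph. For each edge, choose a block in which its two ends occupy consecutive periods $t-1$ and $t$, and require $v_t=u_t$. For binary schedules this says $u_{t-1}+u_t\le1$. The statuses of block 1 in the resulting face are exactly the incidence vectors of the stable sets. **End of Claim 3.**

Statement (ii) follows from Claims 1 and 3 with $L=\lfloor T^{1/3}\rfloor$, together with [6]. An ideal $F_T$ describes its hull with $O(T)$ inequalities, so the final assertion follows from [2]. □

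## 6. Conclusion

For units with periodic must-run periods and output limits that depend periodically on a bounded on/off window, the existence of a tight and compact formulation in the usual variables is undecidable. When one exists, its inequalities may have to span an uncomputably long window. With bounded continuous states, the existence of a polynomial-size linear formulation in any variables is undecidable as well. Hull theorems such as that of [8] therefore cannot be subsumed by an effective criterion that covers either class.

The units used here are artificial, with long days and long memory, and we report no computations. The results say nothing about the size of the hull for any particular standard model, including the usual ramping model. We do not know whether the first problem becomes decidable for time-invariant capabilities without must-run periods, or for capabilities that take only the values 0 and 1.
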